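# Regularization Can Hurt: A Halfspace that the Neural Tangent Kernel Learns and Wide Regularized Nets Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Lee, Liu and Ma exhibited a distribution on which the optimal $\ell_2$-regularized two-layer ReLU net needs fewer samples than its Neural Tangent Kernel (NTK). They also showed that the maximum margin, and hence their generalization bound, only improves with width. We ask whether the test error can go the other way in both comparisons, and show that it can, by an unbounded amount. We give one distribution in $\mathbb R^5$, labeled without noise by a halfspace, on which the max-margin NTK classifier has error $\tilde O(1/n)$ and the weakly regularized net of width $m$ has error $\tilde O(m/n)$. For $m\ge n$, however, every global optimizer has error $\Omega(1)$, however large $n$ is. Wide max-margin ReLU nets are therefore inconsistent on linearly separable data. Tuning the regularizer does not close the gap: on a related family, the NTK reaches zero error from $O(1)$ samples, while wide nets need arbitrarily many samples at every regularization level. The proofs combine a comparison of each optimizer with its own rotational average and a locality estimate for the NTK that does not depend on the margin.

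## 1 Introduction

A very wide two-layer network can be trained in two well-studied regimes. With large initialization and no regularizer, it behaves like a kernel method for the NTK [11]. With a weak $\ell_2$ regularizer, its global optimizer learns features and maximizes the normalized margin.

Wei, Lee, Liu and Ma [24] compared the two. They constructed a distribution in $d$ dimensions that the regularized net learns from $O(d)$ samples and the NTK only from $\Omega(d^2)$. They also observed that the maximum margin is non-decreasing in the width, and concluded that extra neurons can only benefit the generalization of the max-margin solution.

These results suggest that the wide regularized net is a safe choice, never much worse than its own kernel or than a narrower net. Margin bounds cannot settle this, since they control the test error only from above. We study the test error itself and find that both comparisons fail, even when the target is a halfspace.

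**Theorem 1.1** (Informal version of Theorem 2.1). *There is a distribution on $\mathbb R^5$, labeled by a halfspace, on which the NTK has test error $\tilde O(1/n)$. The global optimizer of the weakly regularized logistic loss has test error $\tilde O(m/n)$ at width $m$, and test error $\Omega(1)$ at every width $m\ge n$.*

On this distribution the sample complexity grows linearly with the width, up to a logarithm, and at unrestricted width it is infinite. The failure extends to every net whose margin is within a factor $1-c/n^2$ of the maximum, so it is not caused by tie-breaking.

A stronger regularizer is the natural remedy. Our second result shows that it does not suffice, even if its strength is chosen with knowledge of the test error.

**Theorem 1.2** (Informal version of Theorem 2.2). *For every small $\eta>0$ there is a distribution on $\mathbb R^5$, linearly separable with margin of order $\eta$, on which the NTK has zero test error after $O(1)$ samples. The wide regularized net needs $\tilde\Theta(\eta^{-1/2})$ samples at its best regularization level.*

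Each distribution has a hard part, where opposite labels come close together, and an easy part, far from the decision boundary. The NTK resolves the hard part at little cost to its predictions elsewhere. The net uses a steep neuron that also pushes the easy part toward the wrong label. The regularizer then makes it undo this effect on the training points by as little as possible, and test points between them are left misclassified.

### 1.1 Additional Related Work

Most known separations favor networks over kernels; Malach et al. [17] survey them. Other results indicate that networks inherit the guarantees of kernels. Bach [2] shows that the variation-norm space of two-layer nets contains the RKHS of random ReLU features. Telgarsky [23] shows that gradient flow attains a margin at least of order the square of an NTK margin. Chizat and Bach [5] identify the wide max-margin net as the limit of mean-field training, under convergence assumptions.

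The closest results in our direction give polynomial losses. Petrini et al. [18] use scaling arguments and experiments to show that feature learning can have a worse polynomial rate than the NTK for smooth regression. Ardeshir, Hsu and Sanford [1] prove that minimum variation-norm interpolation needs nearly $d^2$ samples for parities, which other estimators learn from $O(d)$. We obtain an unbounded gap in fixed dimension, against the net's own kernel, for all regularization levels at once.

Inconsistency of interpolating kernels and ReLU nets is known under label noise [12, 13, 20]. To our knowledge, it was not known for max-margin two-layer nets on noiseless data. On linearly separable data, positive results for leaky ReLU nets assume a margin [4] or a symmetric dataset [16]. Glasgow et al. [10] give problems where nearly maximal margins guarantee generalization and merely large margins do not. In our example, nearly maximal margin guarantees failure.

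Three of our ingredients are standard. The width of an optimizer can be reduced to the sample size [21]. Neurons with the same activation pattern can be merged without increasing the norm [8, 19]. The NTK has the same cusp on the diagonal as the Laplace kernel [7, 9].

### 1.2 Notation

We write $[s]_+=\max(s,0)$ and $\ell(s)=\log(1+e^{-s})$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\gtrsim$ hide such constants. The training set $(x_i,y_i)_{i\le n}$ is i.i.d., and $\operatorname{err}(f)=\Pr[yf(x)\le0]$.

## 2 Generalization of the NTK vs. the Regularized Neural Net

Inputs have the form $x=(1,\alpha,\beta,z)\in\mathbb R^5$ with $z\in\mathbb R^2$. The constant first coordinate gives both models a bias term. Fix $\varepsilon=1/50$ and a probability measure $\nu$ on $(0,1]$, and write $a_t=(1,t,0,0,0)$. The distribution $\mathcal D_\nu$ is the following mixture.

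| Part | Input | Label | Probability |
|---|---|---|---|
| positive segment | $a_t$, with $t\sim\nu$ | $+1$ | $0.85$ |
| negative segment | $a_{-t}$, with $t\sim\nu$ | $-1$ | $0.05$ |
| circle | $b_\varphi=(1,\varepsilon,\varepsilon,\cos\varphi,\sin\varphi)$, with $\varphi$ uniform | $-1$ | $0.05$ |
| atom | $o=(1,-\varepsilon,-\varepsilon,0,0)$ | $+1$ | $0.05$ |

In every case $y=\operatorname{sign}(\alpha-2\beta)$.

As in [24], a net of width $m$ computes $f(x;\Theta)=\sum_{j\le m}w_j[u_j^\top x]_+$. We write $f_{\lambda,m}$ for any global optimizer of
$$L_\lambda(\Theta)=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i;\Theta)\big)+\lambda\|\Theta\|_F^2 .$$
The *cost* of a net is $N(f)=\sum_j|w_j|\|u_j\|$, and $f$ is $N(f)$-Lipschitz. Its *margin* is $\gamma(f)=\min_iy_if(x_i)/N(f)$. When the layers are balanced, this is twice the normalized margin of [24]. Let $\gamma^\star$ be the maximum margin over all widths.

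For standard Gaussian weights, the NTK of this architecture is, up to a factor $2\pi$ [6, 24],
$$K(x,x')=2(\pi-\theta)\,x^\top x'+\|x\|\|x'\|\sin\theta,$$
where $\theta$ is the angle between $x$ and $x'$. Let $\mathcal H$ be its RKHS, and define
$$f^{\rm kernel}=\arg\min\{\|f\|_{\mathcal H}:\ y_if(x_i)\ge1\text{ for all }i\}.$$
Unregularized gradient descent on the logistic loss in $\mathcal H$ converges in direction to this classifier [22].

**Theorem 2.1.** *Let $\nu$ be the law of $U^3$, with $U$ uniform on $(0,1]$. With probability at least $1-Cn^{-1/3}$, all of the following hold.*

1. *$\operatorname{err}(f^{\rm kernel})\lesssim(\log n)/n$.*
2. *For all $m\ge2$ and $0<\lambda\le n^{-12}$, $\operatorname{err}(f_{\lambda,m})\lesssim(m\log n)/n$.*
3. *For all $m\ge n$ and $0<\lambda\le n^{-12}$, $\operatorname{err}(f_{\lambda,m})\ge c$. The same lower bound holds for every net with $\gamma(f)\ge(1-c/n^2)\gamma^\star$.*

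**Theorem 2.2.** *Let $\nu$ be the point mass at $\eta\in(0,10^{-3}]$.*

1. *With probability at least $1-Ce^{-cn}$, $\operatorname{err}(f^{\rm kernel})=0$.*
2. *Suppose $n\le c\,(\eta\log(1/\eta))^{-1/2}$. With probability at least $1-C/n$, $\operatorname{err}(f_{\lambda,m})\ge c$ for all $m\ge n$ and all $\lambda>0$.*
3. *With probability at least $1-C/n$, every net with $\gamma(f)=\gamma^\star$ has $\operatorname{err}(f)\lesssim1/(\eta n^2)$.*

Optimizers approach max-margin nets as $\lambda\to0$ [24, Theorem 4.1]. Part 3 therefore shows that the range of $n$ in part 2 is optimal up to the logarithm. Neither theorem conflicts with the generalization bound of [24], which is vacuous in the ranges where the net fails. Both are proved in Appendix C from the results of the next two sections.

*Proof techniques for the lower bound.* The cheapest way to cancel the steep neuron on the circle is to subtract a multiple of $\|z\|$, which takes a continuum of neurons. On a finite sample, a polygonal substitute is cheaper by a relative amount of order $n^{-2}$. Between training points it falls short by a similar amount, and this shortfall exceeds the margin when $\gamma^\star\ll n^{-2}$. Section 3 turns this picture into a statement about every optimizer, without solving for any of them.

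*Proof techniques for the upper bound.* The kernel's margin also tends to zero, so margin bounds do not help. Section 4 shows that the large RKHS norm comes from one explicit function, which is bounded and regular away from the decision boundary.

## 3 Norm Minimization Overfits the Easy Part of the Data

From now on we normalize $\|u_j\|=1$, so that $N(f)=\sum_j|w_j|$. The least value of $\|\Theta\|_F^2$ over rescalings of the units is $2N(f)$.

If a net has more than $n$ units, their output vectors on the sample are linearly dependent. Moving $w$ along this dependence, in a direction that does not increase the cost, removes a unit without changing the training outputs. Hence $\gamma^\star$ is attained at width $n$, and for $m\ge n$ the net $f_{\lambda,m}$ minimizes
$$\frac1n\sum_i\ell(y_if(x_i))+2\lambda N(f)\tag{3.1}$$
over nets of all widths.

The following property will cover both regularized optimizers and max-margin nets. Fix a sufficiently small universal constant $c_0\le10^{-5}$, and put $\tau=c_0N(f)/n^2$. We call $f$ **tight** if it classifies the sample correctly and, for every net $f'$,
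$$y_if'(x_i)\ge\min\{y_if(x_i),\tau\}\ \text{ for all }i\quad\Longrightarrow\quad N(f')\ge N(f)-\tau .$$
Tightness is unchanged by positive rescaling of $f$.

We call the sample **regular** if two conditions hold:

- Each of the four parts has empirical frequency within $0.01$ of its probability.
- The lengths $d_k$ of the arcs between consecutive training points on the circle satisfy $\sum_kd_k^5\le Cn^{-4}$.

Given the number of circle points, these lengths are distributed as $2\pi E_k/\sum_lE_l$ for independent standard exponentials $E_k$. By Chebyshev's inequality, the sample is regular with probability $1-O(1/n)$.

Finally, let $t_-<0<t_+$ be the parameters of the training points on the segment that are closest to $0$ on each side, and let $g=t_+-t_-$.

**Proposition 3.1.** *If the sample is regular and $g\le1/250$, then every tight net is strictly positive on a constant fraction of the circle. In particular, its test error is at least $c$.*

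Write $u_j=(u_{j0},u_{j\alpha},u_{j\beta},v_j)$ with $v_j\in\mathbb R^2$, and define
$$Q_\pm=\sum_{j:\,\pm w_j>0}|w_j|\|v_j\|^2,\qquad Q=Q_++Q_-,\qquad F(\varphi)=f(b_\varphi).$$
A bar denotes the mean over $\varphi$. The proof uses three lemmas, whose proofs are in Appendix A. The first says that a tight net must put weight on $z$, although the label does not depend on it.

**Lemma 3.2.** *In the setting of Proposition 3.1, a tight net of cost $1$ has $Q\ge200^{-2}$.*

The second says that weight on $z$ allows a saving in cost, unless the mean on the circle is large.

**Lemma 3.3.** *There is a universal $c_1\in(0,1/2]$ with the following property. For every net $f$ of cost $1$ and every $h\ge0$, there is a net $f'$ that equals $f$ at the training points off the circle, is at most $-h$ at those on the circle, and has*
$$N(f')\le1-\frac{Q_+}{2}-\frac{c_1Q_-}{n^2}+4[\bar F+h]_+ .$$

The third says that a positive mean cannot be carried by a few tall spikes.

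**Lemma 3.4.** *Let the sample be regular, let $f$ have cost $1$, and let $G$ be $F$ plus a constant. Suppose that $G\le0$ at the training points on the circle and that $\bar G\ge Q_+/16$. Then*
$$\int_0^{2\pi}[G]_+\lesssim n^{-2}\,\big|\{G>0\}\big|^{1/2}.$$

*Proof of Proposition 3.1.* Rescale so that $N(f)=1$, and let $S=Q_+/2+c_1Q_-/n^2$. Lemma 3.2 gives $S\ge c_1/(200n)^2$, so $S\ge10\tau$ if $c_0$ is small enough.

Apply tightness to the net from Lemma 3.3 with $h=\tau$. This gives $4[\bar F+\tau]_+\ge S-\tau>0$, and hence
$$\bar F\ge\frac{S-5\tau}{4}\ge\frac S8 .$$
Thus $\bar F\ge Q_+/16$ and $\bar F\gtrsim n^{-2}$. Lemma 3.4 with $G=F$ now yields
$$n^{-2}\lesssim\int_0^{2\pi}[F]_+\lesssim n^{-2}\,|\{F>0\}|^{1/2}.\qquad\square$$

## 4 The NTK Keeps Hard Examples Local

Our guarantee for the kernel is uniform over $\nu$, no matter how closely the two classes approach each other.

**Proposition 4.1.** *For every $\nu$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
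$$\operatorname{err}(f^{\rm kernel})\lesssim\frac{\log(1/\delta)}{n}.$$
*If $\nu$ is a point mass, then $\operatorname{err}(f^{\rm kernel})=0$ with probability at least $1-Ce^{-cn}$.*

The proof rests on the following decomposition, which is established in Appendix B.

**Lemma 4.2.** *Suppose the sample meets both halves of the segment, and let*
$$f_0=\frac{K(a_{t_+},\cdot)-K(a_{t_-},\cdot)}{g}.$$
*Then $f_0$ is constant on the circle. For $t\in[-1,1]\setminus(t_-,t_+)$ we have $f_0(a_t)=\operatorname{sign}(t)+r(t)$, where $r$ is $C$-Lipschitz. Moreover, $\|f^{\rm kernel}-f_0\|_{\mathcal H}\le C$.*

*Proof of Proposition 4.1.* The kernel is Lipschitz in each argument on $\{1\le\|x\|\le2\}$, a set containing all our inputs. Hence $\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal H}^2\lesssim\|x-x'\|$. By Lemma 4.2, $f^{\rm kernel}$ is $\frac12$-Hölder, with a universal constant, on the circle and on each of $\{a_t:t\ge t_+\}$ and $\{a_t:t\le t_-\}$.

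Partition the circle and the two halves of the segment into $O(1)$ cells of small constant length, and make the atom its own cell. Since $y_if^{\rm kernel}(x_i)\ge1$, an error can occur only in a cell with no training point, or at $a_t$ with $t_-<t<t_+$.

Let $\xi\le0.05$. With probability at least $1-Ce^{-\xi n}$, the sample meets both halves of the segment and every cell of mass at least $\xi$, and each of $(t_-,0)$ and $(0,t_+)$ has mass at most $\xi$. The error is then $O(\xi)$. Taking $\xi=C\log(1/\delta)/n$ proves the first claim, which is trivial if this value exceeds $0.05$.

If $\nu$ is a point mass, every cell of positive mass has mass at least $c$. Once all these cells are hit, $(t_-,t_+)$ has mass zero and there are no errors. $\square$

## 5 Conclusion

Together with [24], our results show that neither the regularized two-layer net nor its NTK dominates the other. They also show that adding neurons can raise the margin and destroy consistency at the same time.

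Our lower bounds concern two-layer nets optimized to high accuracy, and we have not tried to optimize the constant error level. The distributions are singular, since they put positive mass on a circle. It remains open whether wide max-margin nets are consistent for halfspaces when the inputs have a density, and whether depth removes the failure.

## A Missing Proofs for Section 3

We use two small nets repeatedly. The constant function $1$ has cost $1$. The function $\|z\|_1=|z_1|+|z_2|$ has cost $4$, is at least $1$ on the circle, and vanishes on the other parts.

### A.1 Proof of Lemma 3.2

We first show that a tight net spends nearly all its cost on the slope across the decision boundary. We then show that this is impossible without using $z$. Note that $\tau\le10^{-5}$.

*Step 1: the slope is at least $0.9$.* For each training point $x_i=a_{t_i}$ on the segment, let $m_i=\min\{y_if(x_i),\tau\}>0$. Define
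$$\sigma=\max_{t_i>0>t_k}\frac{m_i+m_k}{t_i-t_k}.$$
By this definition, there is a number $t_0$ with
$$t_k+m_k/\sigma\le t_0\le t_i-m_i/\sigma\qquad\text{whenever }t_i>0>t_k.$$
In particular $|t_0|\le g$. Consider
$$f'=[\sigma(\alpha-t_0)+\tau]_+-\tau-\big(\sigma(\varepsilon+g)+\tau\big)\|z\|_1+\frac{2\tau}{\varepsilon}[-\beta]_+ .$$
On the segment, $f'(a_t)=\max\{\sigma(t-t_0),-\tau\}$, so $y_if'(x_i)\ge m_i$. Also $f'\le-\tau$ on the circle, and $f'(o)\ge\tau$. Tightness gives
$$1-\tau\le N(f')\le(1+4\varepsilon+5g)\sigma+106\tau\le1.1\sigma+106\tau,$$
so $\sigma\ge0.9$.

Let $(i,k)$ attain the maximum defining $\sigma$. Then $t_i-t_k\le3\tau$, and
$$\frac{f(a_{t_i})-f(a_{t_k})}{t_i-t_k}\ge0.9.\tag{A.1}$$

*Step 2: the net is large at the center of the circle.* Let $p=(1,\varepsilon,\varepsilon,0,0)$, and fix a unit vector $u=(u_0,u_\alpha,u_\beta,v)$. We have
$$\frac{[u^\top a_{t_i}]_+-[u^\top a_{t_k}]_+}{t_i-t_k}=\vartheta u_\alpha$$
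for some $\vartheta\in[0,1]$. If $u_0<-3\tau$, the unit is inactive at both points, and we take $\vartheta=0$.

With $s=\varepsilon(u_\alpha+u_\beta)$, we also have
$$[u^\top p]_+-[u^\top o]_+=[u_0+s]_+-[u_0-s]_+=\kappa s+e,$$
where we may take

- $\kappa\in[1,2]$ and $e=0$, if $u_0\ge0$;
- $\kappa=1$ and $|e|\le3\tau$, if $-3\tau\le u_0<0$;
- $\kappa\in[0,2]$ and $e=0$, if $u_0<-3\tau$.

In the first two cases, the vector $(\vartheta-\kappa/4,\,-\kappa/4)$ has squared norm at most $(1-\kappa/4)^2+(\kappa/4)^2\le5/8$. In the third case $\vartheta=0$, and the squared norm is at most $1/2$. In all cases, therefore,
$$\Big|\vartheta u_\alpha-\frac{\kappa s+e}{4\varepsilon}\Big|\le0.8+\frac{3\tau}{4\varepsilon}.$$
Summing over the units with weights $w_j$ and using (A.1), we obtain
$$0.9-\frac{f(p)-f(o)}{4\varepsilon}\le0.8+\frac{3\tau}{4\varepsilon}.$$
The atom is in the sample, so $f(o)>0$. Hence $f(p)\ge0.4\varepsilon-3\tau\ge1/200$.

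Finally, take a training point $b_\varphi$ on the circle. Since $f(b_\varphi)<0$, Cauchy–Schwarz gives
$$\frac1{200}\le f(p)-f(b_\varphi)\le\sum_j|w_j|\|v_j\|\le\sqrt Q.\qquad\square$$

### A.2 Proof of Lemma 3.3

We replace each unit separately. Every replacement preserves the unit's contribution where $z=0$. At the training points on the circle, it contributes at most the mean of the original contribution.

If $w_j>0$, we set $v_j$ to zero. The new unit is constant on the circle, and by Jensen's inequality this constant is at most the mean of the old unit. The cost falls by
$$w_j\Big(1-\sqrt{1-\|v_j\|^2}\Big)\ge\frac{w_j\|v_j\|^2}{2}.$$

If $w_j<0$, let $u(\psi)$ be $u_j$ with $v_j$ rotated through the angle $\psi$. The average
$$\frac1{2\pi}\int_0^{2\pi}[u(\psi)^\top x]_+\,d\psi\tag{A.2}$$
equals the old unit where $z=0$, and equals its mean on the circle.

For each training point, $u(\psi)^\top x_i$ changes sign at most twice. We can therefore split $[0,2\pi]$ into at most $2n+1$ intervals $I$ on which none of these signs changes. Put $u_I=\frac1{2\pi}\int_Iu(\psi)\,d\psi$. At every training point, (A.2) equals $\sum_I[u_I^\top x]_+$, and we use this sum, with weight $w_j$, as the replacement.

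Writing $\operatorname{sinc}s=(\sin s)/s$, we have
$$\|u_I\|=\frac{|I|}{2\pi}\sqrt{1-\|v_j\|^2\big(1-\operatorname{sinc}^2(|I|/2)\big)}\le\frac{|I|}{2\pi}\big(1-c\|v_j\|^2|I|^2\big).$$
By convexity, $\sum_I|I|^3\ge(2\pi)^3/(2n+1)^2$. So the cost falls by at least $c_1|w_j|\|v_j\|^2/n^2$.

The resulting net is at most $\bar F$ at the training points on the circle. Subtracting $[\bar F+h]_+\|z\|_1$ gives the required $f'$. $\square$

### A.3 Proof of Lemma 3.4

On the circle, unit $j$ contributes $w_j[h_j+\|v_j\|\cos(\varphi-\varphi_j)]_+$ for some $h_j$ and $\varphi_j$. Thus $G$ is continuous and piecewise sinusoidal, with $|G'|\le1$ and $G''\le1$ away from its kinks.

Only units with $w_j>0$ produce upward jumps of $G'$. Each produces at most two per period, of size at most $w_j\|v_j\|$. Let $\mu$ be the total size of the upward jumps, and let $P=\int_0^{2\pi}[G]_+$. By Cauchy–Schwarz and the hypothesis on $\bar G$,
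$$\mu\le2\sqrt{Q_+}\le8\sqrt{\bar G}\lesssim\sqrt P.\tag{A.3}$$
For right derivatives and $0\le r<2\pi$, we also have
$$G'(\varphi+r)\le G'(\varphi)+r+\mu.\tag{A.4}$$

The set $\{G>0\}$ is a finite union of open arcs. Let its $k$-th component have length $p_k$ and right endpoint $e_k$, and put $s_k=[-G'(e_k)-\mu]_+\le1$. By (A.4), $-G'\le s_k+2\mu+p_k$ on this component. Since $G(e_k)=0$, it follows that
$$P\le\sum_kp_k^2(s_k+2\mu+p_k).\tag{A.5}$$

Next we show that a steep descent is followed by a long negative stretch. For $0<r\le s_k$, (A.4) gives
$$G(e_k+r)\le-s_kr+r^2/2<0.$$
The arcs $(e_k,e_k+s_k)$ are disjoint, because $G$ is negative inside each and vanishes at every $e_k$. Integrating over them and using $\bar G\ge0$,
$$\frac13\sum_ks_k^3\le\int_0^{2\pi}[-G]_+\le P.\tag{A.6}$$

Let $T=\sum_kp_k^3$. Hölder's inequality and (A.6) give $\sum_kp_k^2s_k\le T^{2/3}(3P)^{1/3}$, and Cauchy–Schwarz gives $\sum_kp_k^2\le\sqrt{2\pi T}$. Substituting these bounds and (A.3) into (A.5),
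$$P\lesssim T^{2/3}P^{1/3}+\sqrt{PT}+T.$$
This implies $P\lesssim T$.

No component of $\{G>0\}$ contains a training point, so regularity gives $\sum_kp_k^5\le\sum_kd_k^5\lesssim n^{-4}$. We conclude that
$$P\lesssim T\le\Big(\sum_kp_k\Big)^{1/2}\Big(\sum_kp_k^5\Big)^{1/2}\lesssim n^{-2}|\{G>0\}|^{1/2}.\qquad\square$$

## B Missing Proof for Section 4

*Proof of Lemma 4.2.* Neither $a_t^\top b_\varphi$ nor $\|b_\varphi\|$ depends on $\varphi$, so $f_0$ is constant on the circle. Since $K$ is Lipschitz, $|f_0|\le C$ on all inputs.

On the segment,
$$K(a_s,a_t)=2(1+st)\big(\pi-|\arctan s-\arctan t|\big)+|s-t|.$$
The function $(1+st)(\arctan s-\arctan t)/(s-t)$ is smooth and symmetric, and it equals $1$ on the diagonal. It therefore has the form $1+(s-t)^2\omega(s,t)$ with $\omega$ smooth. Consequently
$$K(a_s,a_t)=-|s-t|+R(s,t),\qquad R(s,t)=2\pi(1+st)-2|s-t|^3\omega(s,t),$$
and $R$ is $C^2$ on $[-1,1]^2$.

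It follows that $f_0(a_t)=\operatorname{sign}(t)+r(t)$ outside $(t_-,t_+)$, where
$$r(t)=\frac{R(t_+,t)-R(t_-,t)}{g}.$$
Both $|r|$ and $|r'|$ are bounded on $[-1,1]$ by a universal constant $L$.

We now make $f_0$ feasible by adding the linear function
$$f_1=-r(0)+L\alpha-M\beta,$$
where $M$ is a large universal constant. At a training point $a_t$ on the segment,
$$1\le y\,(f_0+f_1)(a_t)\le1+2L|t|.\tag{B.1}$$
For $M$ large enough, $f_0+f_1$ is at most $-1$ on the circle and at least $1$ at the atom. So it satisfies every constraint in the definition of $f^{\rm kernel}$.

Linear functions have bounded norm in $\mathcal H$. Indeed, the NTK features include $w\mathbf 1[u^\top x\ge0]x$ for standard Gaussian $(w,u)$, and
$$\zeta^\top x=\mathbb E\big\langle2w\zeta,\ w\mathbf 1[u^\top x\ge0]x\big\rangle\qquad\text{for every }\zeta\in\mathbb R^5.$$
Thus $\|f_1\|_{\mathcal H}\le C$.

Let $e=f^{\rm kernel}-f_0$. Since $f^{\rm kernel}$ is the minimum-norm point of a closed convex set containing $f_0+f_1$, the projection inequality [14] gives
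$$\langle f^{\rm kernel},f_1-e\rangle_{\mathcal H}\ge0.$$
By (B.1) and the feasibility of $f^{\rm kernel}$, we have $y\,(f_1-e)(a_{t_\pm})\le2L|t_\pm|$. The reproducing property then gives
$$\langle f_0,f_1-e\rangle_{\mathcal H}=\frac{(f_1-e)(a_{t_+})-(f_1-e)(a_{t_-})}{g}\le2L.$$
Subtracting, $\|e\|_{\mathcal H}^2\le\|e\|_{\mathcal H}\|f_1\|_{\mathcal H}+2L$. Hence $\|e\|_{\mathcal H}\le C$. $\square$

## C Missing Proofs for Section 2

We first give two sufficient conditions for tightness.

**Claim C.1.** *Let $f$ classify the sample correctly. Then $f$ is tight in each of the following cases.*

1. *$f=f_{\lambda,m}$ with $m\ge n$ and $1\le\log(1/\lambda)\le c_0N(f)/n^2$.*
2. *$\gamma(f)\ge(1-c_0/n^2)\gamma^\star$ and $\gamma^\star\le c_0/n^2$.*

*Proof.* Suppose $y_if'(x_i)\ge\min\{y_if(x_i),\tau\}$ for all $i$.

In case 1, the average logistic loss of $f'$ exceeds that of $f$ by at most $e^{-\tau}\le\lambda$. Since $f$ minimizes (3.1), $N(f')\ge N(f)-1/2\ge N(f)-\tau$.

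In case 2, rescale so that $N(f)=1$. Then $\gamma(f)\le\tau$, so $y_if'(x_i)\ge\gamma(f)$ for all $i$. Hence $N(f')\ge\gamma(f)/\gamma^\star\ge1-\tau$. $\square$

### C.1 Proof of Theorem 2.1

We may assume that $n$ is large. Part 1 follows from Proposition 4.1.

With probability $1-O(n^{-1/3})$, the sample is regular, every training point on the segment has $|t_i|\ge n^{-4}$, and $g\le n^{-5/2}$. The second condition fails with probability at most $n\cdot n^{-4/3}$, and the third with probability at most $2e^{-cn^{1/6}}$. We work on this event.

Let $\lambda\le n^{-12}$ and $\Lambda=\log(1/\lambda)$. The linear function $\Lambda n^4(\alpha-2\beta)$ is a net of width $2$ and cost $2\sqrt5\Lambda n^4$, and its unnormalized margin is at least $\Lambda$. So for every $m\ge2$, the optimal value of $L_\lambda$ is at most $10\lambda\Lambda n^4$. Each training point therefore has loss at most
$$10\lambda\Lambda n^5\le10\Lambda\lambda^{7/12}\le\sqrt\lambda/2\le\ell(\Lambda/2).$$
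That is,
$$y_if_{\lambda,m}(x_i)\ge\Lambda/2\qquad\text{for all }i.\tag{C.1}$$

*Part 2.* We use the fact that $k$ linear forms in $D$ variables have at most $(Ck)^D$ sign patterns [15]. On $2n$ inputs, the $m$ units have at most $(Cn)^{5m}$ joint activation patterns. Given the pattern, the outputs are linear in the $5m$ entries of the vectors $w_ju_j$. So width-$m$ nets have at most $(Cn)^{10m}$ error patterns on any $2n$ examples.

By the double-sampling bound [3], the probability that some such net has no training errors and test error above $\xi\ge8/n$ is at most $2(Cn)^{10m}2^{-\xi n/2}$. Take $\xi=C(m\log n)/n$, sum over $m$, and apply (C.1).

*Part 3.* Applying (C.1) at $a_{t_+}$ and $a_{t_-}$ gives $N(f_{\lambda,m})\ge\Lambda/g\ge\Lambda n^{5/2}$. So case 1 of Claim C.1 applies when $m\ge n$. Similarly, $\gamma^\star\le g/2\le c_0/n^2$, so case 2 applies to every net with $\gamma(f)\ge(1-c_0/n^2)\gamma^\star$. Proposition 3.1 completes the proof. $\square$

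### C.2 Proof of Theorem 2.2

Part 1 follows from Proposition 4.1. For the other parts, assume that the sample is regular. Then $g=2\eta\le1/250$.

*Part 2.* Let $f=f_{\lambda,m}$ with $m\ge n$. If $f$ misclassifies $a_\eta$ or $a_{-\eta}$, its error is at least $0.05$. So assume that it classifies both correctly, and put $J=f(a_\eta)-f(a_{-\eta})$. We will show that $f$ is tight.

Define
$$q_i=\frac1{1+e^{y_if(x_i)}},\qquad\Gamma(h)=\frac1n\sum_iq_iy_ih(x_i).$$
First-order optimality in (3.1) gives
$$|\Gamma(h)|\le2\lambda N(h)\ \text{ for every net }h,\qquad\Gamma([u_j^\top x]_+)=2\lambda\operatorname{sign}(w_j)\ \text{ if }w_j\ne0.\tag{C.2}$$
Let $A_+,A_-,A_b,A_o$ be the sums of $q_i/n$ over the positive segment, the negative segment, the circle and the atom. By regularity and $f(a_{-\eta})<0$, we have $A_-\le0.03$ and $A_b\le0.06$.

*The jump satisfies $J>1/2$.* Suppose instead that $J\le1/2$. Then $f(a_\eta)\le1/2$, so $A_+\ge0.84/(1+e^{1/2})\ge0.31$, and
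$$2\lambda\ge\Gamma(1)\ge A_+-A_--A_b\ge0.22.$$
On the other hand, $f(a_{-\eta})<0$ requires a unit $u$ with negative weight. For this unit, (C.2) and $A_+\ge A_-$ give
$$2\lambda\le A_-[u^\top a_{-\eta}]_+-A_+[u^\top a_\eta]_++1.5A_b\le2\eta A_-+0.09<0.1,$$
a contradiction.

*The whole sample is classified correctly.* We have $N(f)\ge J/(2\eta)\ge1/(4\eta)$. Comparing with the zero net gives $2\lambda N(f)\le\log2$, so $\lambda\le2\eta$. Applying (C.2) to $\|z\|_1$ and to $[-\beta]_+$ gives
$$A_b\le8\lambda,\qquad A_o\le100\lambda.$$
Every training point on the circle or at the atom thus has $q_i\le200\eta n<1/2$, and is classified correctly.

*The level $\lambda$ is not too small relative to the cost.* Applying (C.2) to $[\alpha]_+$ gives $\eta A_+\le2\lambda+\varepsilon A_b\le3\lambda$. Also $A_+\ge0.84/(1+e^J)\ge e^{-J}/3$. Therefore
$$1\le\log(1/\lambda)\le J+\log(9/\eta)\lesssim J\log(1/\eta)\le2N(f)\,\eta\log(1/\eta).$$
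By the assumption on $n$, with its constant small enough, $\log(1/\lambda)\le c_0N(f)/n^2$. Claim C.1 shows that $f$ is tight, and Proposition 3.1 gives $\operatorname{err}(f)\ge c$.

*Part 3.* Let $f$ have cost $1$ and margin $\gamma^\star$. The linear net $\alpha-2\beta$ shows that $\gamma^\star\gtrsim\eta$. All three support points off the circle are in the sample, so errors can occur only on the circle. If $Q=0$, then $F$ is a negative constant and there are none.

Suppose $Q>0$, and let $G=F+\gamma^\star$. This function is nonpositive at the training points on the circle. The net from Lemma 3.3 with $h=\gamma^\star$ has unnormalized margin at least $\gamma^\star$, so its cost is at least $1$. Hence
$$4[\bar G]_+\ge\frac{Q_+}{2}+\frac{c_1Q_-}{n^2}>0.$$
Lemma 3.4 therefore applies and gives $\int_0^{2\pi}[G]_+\lesssim n^{-2}$. By Markov's inequality,
$$|\{F\ge0\}|=|\{G\ge\gamma^\star\}|\lesssim\frac1{\eta n^2}.\qquad\square$$
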